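# Communication-Optimal Distributed Event-Triggered Gibbs Sampler for Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much a large network must communicate per sample from a log-concave posterior. Each of $n$ agents holds a convex negative log-likelihood on $\mathbb R^d$. The agents share a source of randomness and a broadcast channel on which silence is free. We propose a distributed event-triggered Gibbs sampler (DETGS), in which an agent sends one bit when its local gap in Jensen's inequality exceeds a random threshold. The posterior is exactly invariant, and the entire network sends $O(1)$ bits per iteration in expectation. Including initialization, $K$ nearly uncorrelated samples cost $\tilde O(nd+Kd^2+d^{7/2})$ bits, with no assumption on smoothness, conditioning or similarity of the data sets. We then prove that for $n\ge d$ every protocol needs $\tilde\Omega(nd+Kd^2)$ bits, even with unlimited local computation and joint coding of all samples. The long-run price of a posterior sample is therefore $\tilde\Theta(d^2)$ bits, however large the network.

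*Key words:* Bayesian learning, event-triggered communication, log-concave sampling, communication complexity

## 1 Introduction

In distributed Bayesian learning, agents draw samples from the posterior of their combined data without pooling the data. Distributed Langevin algorithms [2,3] require every agent to transmit at every iteration. Bhar, Bai, George and Busart [1] introduced event-triggering to this problem. In their algorithm, DETULA, an agent broadcasts only after its state has moved far enough. They prove convergence and give conditions that make consecutive triggers unlikely, aiming at a saving of about one half.

This raises the question of how large the saving can be. An agent that stays silent reveals that its triggering condition did not hold, so one may hope that almost all agents can stay silent almost all the time. We show that they can for every log-concave model, and we find the cost that no triggering rule can remove.

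**Related literature:** Federated samplers save communication by compression [4,5] or by local steps [6]. Their guarantees require smoothness and depend polynomially on a condition number and on the inverse accuracy. Without these assumptions, the natural approach is to simulate a centralized sampler. After preprocessing, such a sampler uses $\tilde O(d^2)$ density evaluations per sample [7,8], and collecting each evaluation from all agents costs $\tilde O(nd^2)$ bits per sample.

Acceptance rules in which each likelihood factor has a veto go back to [9]. They are combined with control variates for smooth models in [10], and [11] gives a related federated method in continuous time. Bounds on individual factors are used in [12], and tangent planes are used for rejection sampling in [13]. Our chain has the two-block form of the proximal sampler [14], and we average its rejection cost as in [7].

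Nearly quadratic lower bounds for sampling [15] and nearly cubic ones for rounding [16] are known for membership queries. The latter uses bodies with random facets, as we do. Query bounds do not constrain agents that know their data and may send any function of it. Bit complexity has been studied for optimization [17] and estimation [18]. These are single-output problems, and their bounds do not grow with the number of samples.

**Contribution:** We give an exact sampler whose average triggering frequency is $O(1/n)$. It removes the factor $n$ from the cost per sample. Our main result is that the remaining $d^2$ is optimal among all protocols, up to logarithmic factors. To our knowledge, no lower bound superlinear in $d$ was known for the amortized communication per sample. Unlike [1], we require convex local energies and common randomness, but we do not require Lipschitz gradients.

**Notation:** We write $|\cdot|$ for the Euclidean norm or the size of a finite set, and $\gamma=\mathcal N(0,I_d)$. The vectors $\xi,\zeta$ are independent with law $\gamma$. The letters $C,c$ denote positive universal constants that may change from line to line. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of logarithms of the parameters. Throughout, $d\ge2$ and $0<\varepsilon\le1/10$.

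## 2 Problem formulation

The parameter $w\in\mathbb R^d$ has prior $\gamma$. Agent $i$ holds data $X_i$ with negative log-likelihood $L_i(w)=-\log p(X_i|w)$. As in [1], the prior is split equally:
$$E_i(w)=L_i(w)+\frac{|w|^2}{2n},\qquad E=\sum_{i=1}^nE_i,\qquad p^*\propto e^{-E}.$$

**Assumption 1** *Each $L_i$ is convex and $G$-Lipschitz for a known $G\ge1$.*

Only $\log G$ will enter the cost.

**Assumption 2** *There are at most $T$ time slots. In each slot one agent, determined by the past, either broadcasts a bit to all agents or stays silent. The agents have common and private randomness. The output is a function of the transcript and the common randomness.*

The *cost* of a protocol is the expected number of transmitted bits on the worst admissible input.

A protocol *delivers $K$ samples with accuracy $\varepsilon$* if its output is always within total variation $\varepsilon$ of a sequence $(V_1,\dots,V_K)$ such that
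$$V_k\sim p^*,\qquad |\mathrm{Corr}(g(V_k),h(V_l))|\le\varepsilon^{|k-l|}\quad\text{for all }g,h\in L^2(p^*).\tag{1}$$
Averages over such a sequence have at most $(1+\varepsilon)/(1-\varepsilon)$ times the variance of averages over independent samples.

## 3 Centralized Gibbs sampler

Let $\pi\propto e^{-f}$, where $f=\sum_if_i$ and each $f_i$ is finite and convex. We will take $f_i=\beta E_i$ with $0<\beta\le1$. Choose affine functions $\lambda_i\le f_i$ and put
$$r_i=f_i-\lambda_i,\qquad R=\sum_ir_i,\qquad \lambda=\sum_i\lambda_i,\qquad g=\nabla\lambda .$$
Let $\theta=1/d$ and $\tau=c_0/\log d$, with $c_0$ a small universal constant. Given a vector $\hat\mu$ and a positive definite matrix $\hat\Sigma$, define
$$\varphi_0=\mathcal N(\hat\mu,\tau^2\hat\Sigma),\qquad z=\mathbb E_{\varphi_0}e^{-\theta R},\qquad q=\varphi_0e^{-\theta R}/z .$$

From the state $x$, the sampler draws $v\sim q$ and forms $y=(x+\theta v)/(1+\theta)$. It then draws a new pair $(x',v')$ from $\pi\otimes q$ conditioned on having the same $y$, and moves to $x'$.

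Define the local Jensen gaps
$$J_i=f_i(x')+\theta f_i(v')-(1+\theta)f_i(y)\ \ge0,\qquad x'=(1+\theta)y-\theta v' .$$
Summing over $i$ gives
$$f(x')+\theta R(v')=\sum_iJ_i+(1+\theta)f(y)-\theta\lambda(v').\tag{2}$$
Hence the density of $v'$ given $y$ is proportional to
$$\varphi_1(v')\prod_ie^{-J_i},\qquad\varphi_1=\mathcal N(\hat\mu+\theta\tau^2\hat\Sigma g,\ \tau^2\hat\Sigma).\tag{3}$$

## 4 The proposed DETGS

Both $q$ and (3) are Gaussians multiplied by local factors in $[0,1]$, so they can be sampled by vetoes. In a *trial* with local statistics $s_i\ge0$, the agents take one slot each. Agent $i$ draws a fresh private threshold $e_i\sim\mathrm{Exp}(1)$ and transmits if
$$s_i>e_i.$$
The first transmission ends the trial. A trial costs at most one bit, and it is silent with probability $e^{-\sum_is_i}$.

**Algorithm 1** One iteration of the DETGS

*Common input:* $x,\hat\mu,\hat\Sigma,g$. All proposals use the common randomness.

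1. Draw $v\sim\varphi_0$ and run a trial with $s_i=\theta r_i(v)$. Repeat until a trial is silent.
2. Set $y=(x+\theta v)/(1+\theta)$.
3. Draw $v'\sim\varphi_1$ and run a trial with $s_i=J_i$. Repeat until a trial is silent.
4. Set $x\leftarrow(1+\theta)y-\theta v'$.

This reproduces the centralized sampler exactly, and all agents hold the same state. The gap $J_i$ is unchanged when an affine function is added to $f_i$. Large, mutually cancelling local gradients therefore cause no triggers in step 3.

The tuning and the initial state are found by annealing, as specified in Section 8.2. There each agent broadcasts a polylogarithmic number of gradients. Every other message is a single bit.

## 5 Main results

We first analyze one iteration, then the complete protocol, and finally give the lower bound.

### 5.1 Exactness and frequency of triggering

Let $\mu,\Sigma$ be the mean and covariance of $\pi$. The universal constants $c_0$ and $C_1$ are fixed in Section 8.2.

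**Condition 1** *The tuning satisfies*

*(i) $|\Sigma^{-1/2}(\hat\mu-\mu)|\le1/100$ and $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$;*

*(ii) $z\ge1/C_1$ and $g^\top\hat\Sigma g\le C_1d^2$.*

**Theorem 1** *The kernel of Algorithm 1 is reversible with respect to $\pi$ and positive semidefinite. Under Condition 1, its spectral gap is at least $c/(d^2\log^3d)$. If in addition the initial law is at most $M\pi$, every iteration uses at most $CM$ trials, and hence at most $CM$ bits, in expectation.*

The proof is in Section 8.1. The bound is for the whole network, so in stationarity the average agent transmits $O(1/n)$ times per iteration.

### 5.2 Convergence to $p^*$

**Theorem 2** *Under Assumptions 1 and 2, let $\ell=\log(ndKG/\varepsilon)$. The DETGS with annealed initialization delivers $K$ samples with accuracy $\varepsilon$ at cost at most*
$$(nd+Kd^2+d^{7/2})\,\ell^C .$$
*It needs at most $(ndKG/\varepsilon)^C$ slots.*

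The proof is in Section 8.2. The protocol also runs on any connected graph with local broadcasts, if each member of a connected dominating set repeats each bit once. This multiplies the cost by at most one plus the size of that set, which is a factor of two on a star.

### 5.3 Optimality

**Theorem 3** *Let $n\ge d$ and $G\ge2d^2$, and suppose that $\ell_0=\log(ndKT)\le d^{\,c}$. Under Assumptions 1 and 2, every protocol that delivers $K$ samples with accuracy $1/10$ has cost at least*
$$(nd+Kd^2)/\ell_0^C .$$

The proof is in Section 8.3. Some dependence on $T$ is unavoidable, because the timing of a bit can carry $\log T$ bits of information. Theorems 2 and 3 together give the following.

**Corollary 1** *Let $n\ge d$, $G\ge2d^2$ and $\ell\le d^{\,c}$. Suppose that $n\ge d^{5/2}$ or $K\ge d^{3/2}$. Among protocols with polynomially many slots, the optimal cost of $K$ samples is*
$$\tilde\Theta(nd+Kd^2),$$
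*and the DETGS attains it.*

A sample can be described with $\tilde O(d)$ bits, so Theorem 3 does not follow from the size of the output. In the hard instance, nearly $d$ agents each hold many random constraints. We show that for every sample, half of these agents must reveal nearly $d$ bits each about the constraints near that sample. Different samples cannot share this information.

## 6 Examples

We report no simulations, but we indicate what the results say about the three models in [1].

### 6.1 Gaussian model

If $f_i$ is quadratic with Hessian $H_i$, then $J_i=\frac{\theta}{2(1+\theta)}(x'-v')^\top H_i(x'-v')$. This does not involve the location of the agent's data. Theorem 1 applies, since it needs only convexity.

### 6.2 Gaussian mixture

The local energies are not convex, so our upper bounds do not cover this model.

### 6.3 Logistic regression

The logistic loss and the Laplace penalty are convex and Lipschitz, so both can be placed in the $L_i$. A Gaussian factor of polynomially large variance changes the posterior negligibly, and rescaling changes $G$ only polynomially. Theorem 2 then gives $\tilde O(d^2)$ bits per further sample, with polylogarithmic dependence on the amount of data.

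## 7 Conclusion

For log-concave posteriors, event-triggering makes the cost of a further sample independent of the network size, up to logarithms. The resulting $\tilde\Theta(d^2)$ bits are optimal when $n\ge d$. We have not shown that the initialization term $d^{7/2}$ is necessary, and Theorem 3 does not address small networks. Constants, logarithmic factors and latency have not been optimized.

## 8 Appendix

This section proves the results of Section 5. The standard facts that we use are stated in Section 9.

### 8.1 Proof of Theorem 1

The kernel is $h\mapsto\mathbb E[\,\mathbb E[h(x)|y]\,|x]$ under $\pi\otimes q$, so it is reversible and positive semidefinite. By affine invariance we may assume $\mu=0$ and $\Sigma=I$.

*Number of trials.* Step 1 takes $1/z\le C_1$ trials in expectation. Let $A(y)$ be the probability that a trial in step 3 is silent. By (2), the stationary density of $y$ is
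$$\frac{(1+\theta)^d}{z\int e^{-f}}\;e^{-(1+\theta)f(y)}\;\mathbb E_{\varphi_0}[e^{\theta\lambda}]\;A(y).$$
The factor $A(y)$ cancels when we integrate $1/A(y)$, so
$$\mathbb E\frac1{A(y)}=\frac{(1+\theta)^d}{z}\,\mathbb E_\pi[e^{-\theta f}]\,\mathbb E_{\varphi_0}[e^{\theta\lambda}]\le\frac ez\exp\Big(\theta\big(f(\hat\mu)-\min f\big)+\tfrac12\theta^2\tau^2g^\top\hat\Sigma g\Big).$$
By Lemma 1(a,b), the convex set $\{f\le\min f+10d\}$ has mass at least $0.9$ and contains $\hat\mu$. The right side is therefore at most $C$. A law bounded by $M\pi$ stays so under the kernel, which gives the bound $CM$.

*Spectral gap.* Fix a unit vector $u$. On every line parallel to $u$, the log-concave functions $q$ and $\varphi_0$ have total variation equal to twice their maximum. Since $q\le\varphi_0/z$,
$$\int|\partial_uq|\le\frac1z\int|\partial_u\varphi_0|\le\frac{\sqrt2}{\tau z}.$$
Thus two states at distance at most $\theta\tau z/2$ produce laws of $y$, and hence of the next state, within total variation $1/2$. Lemma 2 gives the stated gap. ■

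### 8.2 Proof of Theorem 2

Let $\pi_\beta\propto e^{-\beta E}$ and $\delta=e^{-C_2\ell}$, where $C_2$ is a large constant.

**Step 1: a small residual suffices.** We show that Condition 1(i) and $\mathbb E_\pi R\le20d$ imply
$$z\ge2/C_1,\qquad g^\top\hat\Sigma g\le C_1d^2.\tag{4}$$
Assume again that $\mu=0$ and $\Sigma=I$. The convex set
$$S=\{R\le400d\}\cap\{f\le\min f+20d\}$$
has mass at least $0.9$, so it contains the centered ball of radius $1/4$. On that ball $\lambda-\min f$ lies in $[-400d,20d]$. Hence $|g|\le Cd$.

Let $\mu',\Sigma'$ be the mean and covariance of $\pi$ conditioned on $S$. The Cauchy–Schwarz inequality gives $|\mu'|\le1/3$. The one-dimensional marginals of this law have density at most $10/9$, so $\Sigma'\succeq I/15$ and $\hat\Sigma\preceq30\Sigma'$.

Apply Lemma 1(d) to the conditioned law and the gauge of $S-\mu'$. Together with Jensen's inequality, it gives $\mathbb E\|\hat\Sigma^{1/2}\xi\|_{S-\mu'}\le C\log d$. For small $c_0$, therefore, $\mu'+4\tau\hat\Sigma^{1/2}\xi\in S$ with probability at least $1/2$. Write $\hat\mu=\frac34u+\frac14\mu'$. Then $|u|\le1/4$, so $u\in S$. By convexity $\varphi_0(S)\ge1/2$, and so $z\ge e^{-400}/2$. This proves (4) for large $C_1$.

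**Step 2: the affine minorants.** An *anchor* is a common point $x_0\sim\pi_\beta$. Agent $i$ broadcasts $\nabla L_i(x_0)$ to precision $\rho=1/(4n)$, using $O(d\ell)$ bits. This makes public a vector $\hat g_i$ within $\rho$ of $\nabla E_i(x_0)$. Since $E_i$ is $1/n$-strongly convex,
$$E_i(w)\ge E_i(x_0)+\hat g_i\cdot(w-x_0)-n\rho^2/2 .$$
For a target $\pi_{\beta'}$ with $\beta\le\beta'\le\min(2\beta,1)$, let $\lambda_i$ be $\beta'$ times the right side.

Take $w\sim\pi_{\beta'}$ independent of $x_0$. Integration by parts gives $\mathbb E[\nabla E(x_0)\cdot(x_0-w)]=d/\beta$. The mean energy decreases with $\beta$, so
$$\mathbb E\big[E(w)-E(x_0)-\nabla E(x_0)\cdot(w-x_0)\big]\le d/\beta .$$
Strong convexity gives $\mathbb E|w-x_0|\le2\sqrt{d/\beta}$, so rounding adds at most $d$ to $\mathbb ER(w)$. Hence $\mathbb ER(w)\le3d$. By Markov's inequality, one of $C\ell$ independent anchors satisfies $\mathbb E_{\pi_{\beta'}}R\le20d$, except with probability $\delta$.

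To select an anchor, the agents discard those that violate the public inequality in (4). For each remaining anchor they run $C\ell$ trials of step 1 of Algorithm 1, and they keep the anchor with the most silent trials. If Condition 1(i) holds, Hoeffding's inequality shows that Condition 1(ii) holds except with probability $2\delta$.

**Step 3: the temperatures.** We use a geometric schedule, as in [19]. Let $\beta_0=(\delta/nG)^2$. Gaussian concentration gives
$$\mathrm{KL}\big(\mathcal N(0,I/\beta_0)\,\|\,\pi_{\beta_0}\big)\le n^2G^2\beta_0/2,$$
so these two laws are within total variation $\delta$. Set $\beta_j=(1-\alpha)\beta_{j+1}$, where $\alpha$ is a small multiple of $1/(\ell\sqrt d)$ chosen so that the schedule ends at $1$. There are $O(\ell^2\sqrt d)$ stages.

Let $u$ be $\beta_{j+1}E$ minus its mean under $\pi_{\beta_{j+1}}$. Then $h=d\pi_{\beta_j}/d\pi_{\beta_{j+1}}=e^{\alpha u}/\mathbb Ee^{\alpha u}$. Lemma 1(c) gives
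$$\|h-1\|_{L^2(\pi_{\beta_{j+1}})}\le C\alpha\sqrt d,\qquad\pi_{\beta_j}(h>2)\le\delta .$$
By the second bound, $\pi_{\beta_j}$ is within $\delta$ of a law at most $3\pi_{\beta_{j+1}}$. By the first bound and Lemma 1(a), the two means and covariances agree to $10^{-3}$ in isotropic coordinates.

An isotropic log-concave vector has norm at most $C\ell\sqrt d$ except with probability $\delta^2$. Matrix concentration [20] now shows that the empirical mean and covariance of $d\ell^C$ independent points from either law satisfy Condition 1(i) for $\pi_{\beta_{j+1}}$, except with probability $\delta$.

**Step 4: the protocol.** The agents keep two groups of $d\ell^C$ common points, initially drawn from $\mathcal N(0,I/\beta_0)$. Stage $j$ has three parts.

1. If $j=0$, or if $\beta_{j+1}$ exceeds twice the value of $\beta$ of the current anchors, withdraw $C\ell$ points from the groups as new anchors.
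2. Tune for $\pi_{\beta_{j+1}}$ using the first group and the anchors. Run each point of the second group for $Cd^2\ell^4$ iterations.
3. Tune again using the updated second group, and run the first group likewise.

Suppose that the stage starts with independent $\pi_{\beta_j}$ points that are independent of the anchors. Condition on the first group, the anchors and the tuning. By Theorem 1, the second group ends close to an independent $\pi_{\beta_{j+1}}$ sample, whose law does not depend on what we conditioned on. The same argument then applies with the groups exchanged. So the supposition holds at the next stage, up to a total variation error $d\ell^C\delta$.

After the last stage, tune using one group and run one point of the other, recording every $Cd^2\ell^4$-th state. For a good tuning and an exact start, the spectral gap gives (1). The marginals do not depend on the tuning, so (1) survives averaging over good tunings.

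With the ideal laws in each stage, the expected number of trials is at most $B_1=(d^{7/2}+Kd^2)\ell^C$. Abort after $10B_1/\varepsilon$ trials. For large $C_2$, the accumulated total variation error is below $\varepsilon/(10B_1)$. The output error is then at most $\varepsilon$, and the expected number of trials is $O(B_1)$. Anchors are renewed $O(\ell)$ times, at total cost $O(nd\ell^3)$. Each trial takes at most $n$ slots. ■

### 8.3 Proof of Theorem 3

Let $B$ be the cost. We will choose random inputs, stop the protocol after $100B$ bits, and fix its randomness by averaging. Stopping loses probability at most $0.01$. At most $e^{C(B+1)\ell_0}$ transcripts remain, even with $n$ extra slots. Independent inputs remain independent given any part of the transcript, and in each slot only the conditional law of one agent changes.

**Step 0: the term $nd$.** This is a mean estimation argument, in the spirit of [18]. Let $L_i(w)=u_i\cdot w$ with independent $u_i\sim\gamma$, replacing $L_i$ by zero in the negligible case $|u_i|>G$. Then $p^*=\mathcal N(-S,I)$ with $S=\sum_iu_i$.

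The first sample gives a unit vector $e$, determined by the transcript $\Pi$, with $e\cdot S\ge0.9\sqrt{nd}$ with probability at least $0.85$. Hence $\mathbb E[e\cdot S]\ge\sqrt{nd}/2$. The conditional means of the $u_i$ are martingales that move in different slots, so they are orthogonal. By Lemma 3(c),
$$\frac{nd}4\le\mathbb E\big|\mathbb E[S|\Pi]\big|^2=\sum_i\mathbb E\big|\mathbb E[u_i|\Pi]\big|^2\le2H(\Pi)\le C(B+1)\ell_0,$$
where $H$ is entropy. It remains to prove the term $Kd^2$.

**Step 1: the hard instance.** Put $t^2=C_3\ell_0$ with $C_3$ large. For small $c$, the hypothesis gives $d\ge t^{50}$. Let $n_0=\lfloor d/t^6\rfloor$.

We need an entire bump function located just beyond $t$. Set
$$h(u)=3\int_0^1(1-r)^2\cos(ru)\,dr=\frac{6(u-\sin u)}{u^3},\qquad\psi(z)=h\big(5t(z-t-2/t)\big)^{\lceil t^2\rceil}.$$
On the real line, $\max\{1-u^2/20,\ c/(1+u^2)\}\le h\le1$, and $h\le1/e$ for $|u|\ge5$. Two integrations by parts give $|h^{(k)}|\le Ck^2/(1+u^2)\le C^kh$ for $k\ge1$. With $\Theta=Ct^3$, Leibniz's rule and the integral formula give
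$$|\psi^{(k)}|\le\Theta^k\psi\ \text{ on }\mathbb R,\qquad|\psi(z)|\le e^{\Theta|\mathrm{Im}\,z|}\ \text{ on }\mathbb C.\tag{5}$$
Also, $\psi\le e^{-t^2}$ outside $[t+1/t,\,t+3/t]$.

Let $m=10^4$ and define $N$ by $N\,\mathbb E\psi(\xi_1)=m$. Then $e^{t^2/2}\le N\le Ct^2e^{t^2/2}$. Let $\nu$ be the law of a Poisson process on $\mathbb R^d$ with intensity $N\gamma$. For a configuration $\omega$, put
$$Y(\omega,x)=\frac1m\sum_{a\in\omega}\psi(a\cdot x),\qquad\kappa_x(da)=\frac Nm\psi(a\cdot x)\gamma(da).$$
For unit $x$, the variable $Y$ has mean $1$ and variance at most $1/m$ under $\nu$, and $\kappa_x$ is a probability measure.

Under $\kappa_x$, the component of $a$ orthogonal to $x$ is standard Gaussian, and $a\cdot x\in[t,t+3/t]$ except with probability $Ne^{-t^2}$. So for $\eta=e^{-ct^2}$ and unit $u$,
$$\begin{aligned}\kappa_x(a\cdot x<t)&\le\eta,\\ \kappa_x(a\cdot u\ge t)&\le\eta&&\text{if }\angle(x,u)\ge15^\circ,\\ \kappa_x(a\cdot u<0.9t)&\le\eta&&\text{if }\angle(x,u)\le15^\circ,\\ \kappa_x(a\cdot u\ge0.9t)&\le\eta&&\text{if }\angle(x,u)\ge39^\circ.\end{aligned}\tag{6}$$

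Give the agents $i\le n_0$ independent configurations $\omega_i\sim\nu$ and the losses
$$L_i(w)=d^2\max_{a\in\omega_i}\big(|a\cdot w|/\sqrt d-t\big)_+ .$$
The other agents have $L_i=0$. With probability at least $0.999$, every $\omega_i$ has at most $2N$ points, all with $|a|^2\le(1+t^{-2})d$. An agent for which this fails uses $L_i=0$, so Assumption 1 always holds.

When no agent fails, Lemma 3(a) gives $\gamma(\sum_iL_i=0)\ge e^{-Cn_0t}$. Therefore
$$p^*\le e^{Cd/t^5}\,e^{-\sum_iL_i}\,\gamma.\tag{7}$$
Except with probability $e^{-cd/t^4}$, a sample $w\sim p^*$ thus has $|w|\ge(1-\frac1{2t^2})\sqrt d$ and $\sum_iL_i(w)\le d$. Its direction $x=w/|w|$ then satisfies $a\cdot x\le t+1/t$ for all $a\in\omega_i$. Hence $Y(\omega_i,x)\le0.01$ for all $i\le n_0$.

By (7), two independent posterior directions have $|x\cdot x'|\le0.01$ except with probability $e^{-cd}$. Let $j=\lceil\ell_0\rceil$. Applying (1) to the coordinates of $x^{\otimes2j}$ gives, for the directions of $V_k$ and $V_l$,
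$$\mathbb E(x_k\cdot x_l)^{2j}\le10^{-4j}+e^{-cd}+10^{-|k-l|}.$$
Keep every $4j$-th output. By Markov's inequality, a given retained pair has $|x_k\cdot x_l|>0.1$ with probability at most $3\cdot10^{-2j}$. So with probability at least $0.89$, the protocol outputs $K'=\lceil K/(4j)\rceil$ directions with
$$\angle(x_k,x_l)\ge84^\circ\ \ (k\ne l),\qquad Y(\omega_i,x_k)\le0.01\ \ \text{for all }i,k.\tag{8}$$

Append one slot for each agent, in which it transmits if its part of (8) fails. Now the transcript determines whether (8) holds. With probability at least $0.87$, (8) holds and the realized transcript satisfies
$$\log\big(1/\mathbb P(\Pi)\big)\le C(B+1)\ell_0.\tag{9}$$

**Step 2: a tree of fair bits.** For the analysis, we reveal each slot gradually. Split $[0,1)$ into three intervals whose lengths are the conditional probabilities of the three outcomes. Draw a uniform point from the interval of the actual outcome, and reveal its binary digits until they determine the interval. The digits are fair bits, and at most three are needed on average.

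We obtain a binary tree. At a node $v$, the inputs have a product law $\bigotimes_i\mu_v^i$. It is the average of the laws at the two children, and only one factor changes. At a leaf, it is the conditional law given $\Pi$. Cut the tree at depth $U=300(T+n)$, losing probability at most $0.01$. Then $\mu^i_v\le2^U\nu$ at every node.

Put $P_0=C_4U^5$ for a large integer $C_4$, and $P=2Un_0P_0$. Since $\log P=O(\ell_0)$, taking $C_3$ large makes $PU^3\eta$ as small as we wish.

**Step 3: a short list of directions.** Fix $\mu=\mu_v^i$. Let $\Lambda=\Lambda_v^i$ be the set on which the intensity of $\mu$ has density at most $2$ with respect to $N\gamma$. We record three facts, for unit $x$.

- **(F1)** We have $\mu(Y\ge r)\le2^Ue^{2-r}$, because $\mathbb E_\nu e^Y\le e^2$.
- **(F2)** Deleting from $\Lambda$ a set $S$ with $\kappa_x(S)\le P\eta$ changes $\|1-Y(\omega\cap\Lambda,x)\|_{L^2(\mu)}$ by at most $10^{-3}$. Indeed, $Y(\omega\cap S,x)$ has mean at most $2P\eta$ and third moment at most $CU^3$. Its second moment is therefore at most $C(PU^3\eta)^{1/2}$.
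- **(F3)** We have $N\gamma(\Lambda^c)\le CU$. Indeed, Lemma 3(c) applied to $|\omega\cap\Lambda^c|\log2$ gives $(2\log2)N\gamma(\Lambda^c)\le U\log2+N\gamma(\Lambda^c)$.

Call a unit vector $x$ *touched* at $(v,i)$ if $\|1-Y(\omega\cap\Lambda,x)\|_{L^2(\mu)}>0.1$.

We claim that there are no $P_0$ touched vectors $x_j$ with pairwise angles above $15^\circ$. Suppose that there are. The sets
$$S_j=\{a:\ a\cdot x_j\ge t,\ \ a\cdot x_{j'}<t\text{ for all }j'\ne j\}$$
are disjoint, and $\kappa_{x_j}(S_j^c)\le P_0\eta$ by (6). By (F3), at least half of the indices have $\kappa_{x_j}(S_j\cap\Lambda)\ge0.99$.

For these indices, consider the variables $\min\{(1-Y(\omega\cap S_j\cap\Lambda,x_j))^2,\ CU^2\}$. Under $\nu$ they are independent with means at most $0.0002$. Under $\mu$ their means are at least $0.008$, by (F1) and (F2). Hoeffding's lemma and Lemma 3(c) give $cP_0\le CU^2\sqrt{P_0U}$. This is false for large $C_4$, which proves the claim.

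Now build a list $u_1,u_2,\dots$ along the path from the root, by a fixed rule. At each internal node, keep appending unit vectors that are touched at a child of the node, for some agent, and that lie more than $15^\circ$ from all listed vectors. Stop when there is no such vector. By the claim, the list has at most $P$ entries. Let $v_p$ be the node at which $u_p$ is appended, and define
$$A_p=\{a\cdot u_p\ge0.9t\}\setminus\bigcup_{p'<p:\ \angle(u_p,u_{p'})\ge54^\circ}\{a\cdot u_{p'}\ge0.9t\},\qquad\omega_{ip}=\omega_i\cap A_p\cap\Lambda^i_{v_p}.$$
The region that defines $\omega_{ip}$ is determined at $v_p$.

At a leaf satisfying (8), every $x_k$ is touched. At the root, nothing is touched. So some listed vector is within $15^\circ$ of $x_k$. Let $u_{p(k)}$ be the first one. Then $x_k$ is not touched at $v_{p(k)}$, since otherwise a nearby vector would have been listed by the parent of that node. By (6), $\kappa_{x_k}(A_{p(k)}^c)\le P\eta$. Hence (F2) gives
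$$\mathbb E\big[(1-Y(\omega_{ip},x_k))^2\big]\le0.02\quad\text{under }\mu^i_{v_p},\text{ for }p=p(k)\text{ and all }i\le n_0.\tag{10}$$
The vectors $u_{p(k)}$ are at least $54^\circ$ apart, so **the regions $A_{p(k)}$ are disjoint**.

**Step 4: stopped densities.** Set
$$s^2=6/n_0,\qquad\Delta_0=d/t^{15},\qquad b=\Delta_0^2/(32d)=d/(32t^{30}).$$
Fix $i$, $p$ and the node $v_p$. Let $\nu'$ be the law of $\omega_{ip}$ under $\nu$. For $v$ in the subtree of $v_p$, let $D_v$ be the density, with respect to $\nu'$, of its law under $\mu_v^i$.

Call a configuration *exposed* at $v$ if its density has exceeded $e^b$ somewhere on the path from $v_p$ to $v$. Let $\bar D_v$ be $D$ stopped at the first such node, with $\bar D_v=0$ if that node is $v_p$. This resembles the fixing of high-density blocks in lifting theorems [21]. Then $\bar D$ is a martingale, $0\le\bar D\le2e^b$, and $\bar D$ changes only at the steps of agent $i$. Define
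$$\Phi(\omega,x)=0.01+(1-Y(\omega,x))^2,\qquad F_v(x)=\int\Phi(\omega,x)\bar D_v(\omega)\,\nu'(d\omega).$$

For each fixed $x$, $F_v(x)$ is a nonnegative martingale. We want to bound it for a direction $x$ chosen at the end of the protocol. A union bound over the sphere costs $e^{Cd}$, which is too much because $n_0\ll d$. We instead perturb $x$ by a large Gaussian noise, following the PAC-Bayes method [22,23], and undo the noise by a complex shift:
$$Z_v(y)=\mathbb E_\zeta F_v\big(y+\sqrt{-1}\,s\zeta\big).$$
By (5), $F_v$ is entire and $|F_v(z)|\le C_*e^{2\Theta^2|\mathrm{Im}\,z|^2}$ for some finite $C_*$. Since $s\Theta t$ is small, $Z_v(y)$ is a well-defined real martingale for each $y$.

**Step 5: the noise has little effect.** We show that for unit $x$ with $F_v(x)\le1$,
$$\mathbb P_\xi\big(|Z_v(x+s\xi)-F_v(x)|>0.01\big)\le e^{-t^2}.\tag{11}$$

Expand $F_v(x+s(\xi+\sqrt{-1}\zeta))$ in its Taylor series at $x$. The growth bound and Cauchy's estimates allow termwise expectation over $\zeta$. The $k$-th term becomes a Hermite polynomial of degree $k$ in $\xi$, with $L^2$ norm $s^k\|\nabla^kF_v(x)\|_{\rm HS}/\sqrt{k!}$. Lemma 3(b) gives
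$$\|Z_v(x+s\xi)-F_v(x)\|_{L^{t^2}}\le\sum_{k\ge1}\frac{(st)^k}{\sqrt{k!}}\,\|\nabla^kF_v(x)\|_{\rm HS}.\tag{12}$$

The tensor $\nabla^k\Phi(\omega,x)$ is a linear combination of tensors $a_1\otimes\dots\otimes a_k$ with all $a_j\in\omega$. By (5), the absolute values of its coefficients sum to at most $(2\Theta)^k(1+Y)^2\le800(2\Theta)^k\Phi$. With $\Delta=\max_{a\in\omega,\,a'\in\omega'}|a\cdot a'|$, we obtain
$$\|\nabla^kF_v(x)\|_{\rm HS}^2\le C(2\Theta)^{2k}\iint\Delta^k\,\Phi(\omega,x)\Phi(\omega',x)\,\bar D_v(\omega)\bar D_v(\omega')\,d\nu'd\nu'.$$

The part of the integral where $\Delta\le\Delta_0$ is at most $\Delta_0^k$, because $F_v(x)\le1$. For the rest, under $\nu'\otimes\nu'$ we have
$$\mathbb P(\Delta>\Delta_0)\le2N^2e^{-\Delta_0^2/(4d)}=2N^2e^{-8b},\qquad\|\Delta^k\|_4\le\sqrt N\,(C(d+k))^k,\qquad\|\Phi\|_4\le C.$$
By Hölder's inequality and $\bar D_v\le2e^b$, the rest is at most $CN^2e^{-2b}(C(d+k))^k$.

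Finally, $(2st\Theta)^2\le Ct^{14}/d$ and $(d+k)^k/k!\le(2d)^k/k!+(2e)^k$. So (12) is at most
$$Ct^{-1/2}+CNe^{-b+Ct^{14}}\le0.01/e .$$
Markov's inequality proves (11).

**Step 6: most of the martingales stay small.** Fix $p$ and $y$. For each agent, stop $Z_v(y)$ at the first node where it is at least $0.4$ or where a child has a value below $-0.01$. Say that the agent *crosses* if $Z_{v_p}(y)\in[-0.01,0.04]$ and the stopped value is at least $0.4$.

For agents with such a starting value, the stopped processes $Z+0.01$ are nonnegative martingales that never move together. Their product is therefore a martingale. So all agents of a given set $I$ cross with probability at most $(0.05/0.41)^{|I|}\le8^{-|I|}$. At least $n_0/2$ agents cross with probability at most $2^{n_0}8^{-n_0/2}\le e^{-n_0/3}$.

Let $\mathcal C_p$ be the set of $y$ for which at least $n_0/2$ agents cross along the realized path. By Fubini's theorem and Markov's inequality, with probability at least $0.99$,
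$$\mathbb P_\xi(s\xi\in\mathcal C_p)\le100Pe^{-n_0/3}\quad\text{for all }p.$$
On this event, the Cauchy–Schwarz inequality gives, for every unit $x$ at once,
$$\mathbb P_\xi(x+s\xi\in\mathcal C_p)^2\le e^{1/s^2}\cdot100Pe^{-n_0/3}<1/4.\tag{13}$$

Take a leaf satisfying (8) and (13), and let $x=x_k$ and $p=p(k)$. By (10), every agent has $F_{v_p}(x)\le0.03$. Suppose that $F_v(x)$ reaches $1/2$ along the path for at least $n_0/2$ agents. A nonnegative martingale at most doubles in a fair step. So $F_v(x)\le1$ at both children of each node before the first such time.

Apply (11) to these children and to $v_p$, which makes at most $n_0(2U+1)$ pairs of an agent and a node. With probability at least $1/2$, all of these agents cross at $y=x+s\xi$. This contradicts (13). Hence **for every $k$, at least $n_0/2$ agents have $F_v(x_k)<1/2$ at the leaf**.

**Step 7: counting information.** At a leaf satisfying (8), $\Phi(\omega_{ip(k)},x_k)\ge0.99$ almost surely under the conditional law. For each agent found in Step 6, the configuration $\omega_{ip(k)}$ is therefore exposed with conditional probability at least $0.49$.

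Exposed configurations keep a high density. By the maximal inequality, a fixed configuration becomes exposed with probability at most $e^{-b}D_{v_p}$. Averaging over the leaves $v$ below $v_p$ gives
$$\mathbb E\int\mathbf 1\{\text{exposed},\ D_v\le e^{b/2}\}\,D_v\,d\nu'\le e^{-b/2}.$$
With probability at least $0.99$, this integral is at most $0.01$ for all $i$ and $p$.

The events required in Steps 1, 2, 6 and 7 hold together with probability at least $0.84$. Fix a leaf at which they all hold. For at least $K'n_0/2$ pairs $(i,k)$, the conditional law of $\omega_{ip(k)}$ has divergence from its prior
$$\int D_v\log D_v\,d\nu'\ \ge\ 0.48\cdot\frac b2-\frac1e\ \ge\ \frac b5 .$$
The regions $A_{p(k)}$ are disjoint, so these configurations are independent under the prior. By Lemma 3(c), their divergences sum to at most the divergence of the whole conditional law. For a deterministic protocol, the latter equals $\log(1/\mathbb P(\Pi))$. With (9),
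$$C(B+1)\ell_0\ \ge\ \frac{K'n_0b}{10}\ \ge\ \frac{cKd^2}{\ell_0\,t^{36}} .$$
Since $t^2=C_3\ell_0$, this and Step 0 prove the theorem. ■

## 9 Appendix

This section states the known results used above.

**Lemma 1** *Let $X\sim\pi\propto e^{-f}$ be isotropic and log-concave on $\mathbb R^d$.*

*(a) For unit $u$, the variable $u\cdot X$ has density at most $1$. Moreover $\mathbb P(u\cdot X\ge0)\ge1/e$ and $\mathbb P(|u\cdot X|>r)\le e^{1-r}$. Consequently, every convex set of mass at least $0.9$ contains the centered ball of radius $1/4$.*

*(b) $\mathbb Ef(X)\le\min f+d$.*

*(c) $\mathbb P(|f(X)-\mathbb Ef(X)|\ge r\sqrt d)\le2e^{-cr}$ for all $r>0$.*

*(d) For every gauge $\|\cdot\|$, symmetric or not, $\mathbb E\|\xi\|\le C\log d\cdot\mathbb E\|X\|$.*

Part (a) is in [24]. Its last assertion follows by separation, since $1/e-1/4>0.1$. Part (b) follows from convexity and $\mathbb E[\nabla f(X)\cdot(X-w)]=d$. Part (c) is from [25], and part (d) is Corollary 1.6 of [26].

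**Lemma 2** *Let a Markov kernel be reversible with respect to an isotropic log-concave law on $\mathbb R^d$. Suppose that any two states at distance at most $r\le1$ have transition laws within total variation $1/2$. Then the spectral gap is at least $cr^2/\log d$.*

This is the conductance argument of [27], combined with the lower bound $c/\sqrt{\log d}$ on the Cheeger constant from [28].

**Lemma 3** *(a) The $\gamma$-measure of an intersection of symmetric slabs is at least the product of their measures.*

*(b) A polynomial $Q$ of degree $k$ satisfies $\|Q(\xi)\|_r\le r^{k/2}\|Q(\xi)\|_2$ for $r\ge2$.*

*(c) We have $\mathbb E_\mu h\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^h$. In particular, $|\mathbb E_\mu x|^2\le2\,\mathrm{KL}(\mu\|\gamma)$. If $\nu$ is a product law, the divergences of the marginals sum to at most $\mathrm{KL}(\mu\|\nu)$.*

Part (a) is Šidák's inequality [29]. Part (b) is Gaussian hypercontractivity [30]. For part (c), see [31].
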